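# POLYNOMIAL ACCELERATION OF THE CGW SPLITTING FOR POSITIVE SEMIDEFINITE SYSTEMS WITHOUT A NULL SPACE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real positive semidefinite matrix with symmetric part $M$. Cao's error bound for the Concus–Golub–Widlund method requires a consistent system and $\mathcal N(M)=\mathcal N(A)$. We remove both assumptions. Given a bound $\Lambda$ for the skew-symmetric part and a bound $\mathcal K$ for the condition number of a Schur complement, we construct a short recurrence whose convergence factor is the positive root of an explicit quadratic. Each step uses one application of $M^+$ and one auxiliary solve on $\mathcal N(M)$. For $\mathcal K\ge1$ and unrestricted dimension, no deterministic method that accesses $M$ only through $M^+$ has a smaller worst-case factor per application.

## §1. Introduction

Incompressible flow and dissipative Hamiltonian models with constraints lead to systems $Ax=b$ in which

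$$A=M-N,\qquad M=\tfrac12(A+A^T),\qquad N=\tfrac12(A^T-A),\tag{1.1}$$

and $M$ is positive semidefinite but singular. The method of Concus and Golub [2] and Widlund [3] (CGW) needs one solve with $M$ per step. Building on Eisenstat [4], Cao [1, Theorem 4.3] extended its error bound to consistent singular systems:

$$\|\varepsilon^\nu\|_M\le\frac{2\rho_\Lambda^\nu}{1+(-1)^\nu\rho_\Lambda^{2\nu}}\|\varepsilon^0\|_M,\qquad \rho_\Lambda=\frac{\Lambda}{1+\sqrt{1+\Lambda^2}}.\tag{1.2}$$

Here $\Lambda$ is the spectral radius of $M^+N$ on the range of $M$. His hypothesis is equivalent to

$$\mathcal N(M)=\mathcal N(A),\tag{1.3}$$

which already fails for saddle point systems with a zero diagonal block.

For definite $M$, the factor $\rho_\Lambda$ is optimal among polynomial methods [5], and the recent analyses [6–8] also assume definiteness. When (1.3) fails, Güdücü, Liesen, Mehrmann and Szyld [9] reduce the system by a staircase form and successive Schur complements; see also [10]. Optimal complexity bounds are known, up to constant factors in the number of steps, for related constrained and saddle point problems [11–13]. To our knowledge, the optimal convergence factor without (1.3) has not been determined.

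We determine it here. Let $\mathcal K$ bound the condition number of the Schur complement defined in §2, and let $\rho_{\mathcal K}=(\sqrt{\mathcal K}-1)/(\sqrt{\mathcal K}+1)$. The factor is the positive root $\rho$ of

$$\rho^2-\rho_{\mathcal K}(1-\rho_\Lambda)\rho-\rho_\Lambda=0.\tag{1.4}$$

Under (1.3) one may take $\mathcal K=0$, and then $\rho=\rho_\Lambda$. For $\mathcal K\ge1$ and $\Lambda\to0$, $\rho$ tends to the conjugate gradient factor $\rho_{\mathcal K}$.

In §3 we attain $\rho$, with an absolute constant, for every positive semidefinite $A$ and every $b$. The scheme needs $\Lambda$, $\mathcal K$, the projector onto $\mathcal N(M)$, and one auxiliary solve on that space per step. In §4 we prove the matching lower bound for $\mathcal K\ge1$, in sufficiently large dimension, against deterministic methods that access $M$ only through $M^+$. Under (1.3) the constant of §3 is larger than that of (1.2). In §5 we therefore also recover (1.2) itself, without (1.3) and without parameters, at the cost of $\dim\mathcal N(M)-\dim\mathcal N(A)$ extra solves.

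All systems are real and arithmetic is exact. We write $\mathcal N(\cdot)$, $\mathcal R(\cdot)$ and $(\cdot)^+$ for null space, range and Moore–Penrose inverse. The Euclidean inner product of $E^n=\mathbb R^n$ is $(x,y)$. We put $(x,y)_M=(Mx,y)$ and $\|x\|_M=(x,x)_M^{1/2}$. SPSD means symmetric positive semidefinite, and $B\le S$ means that $S-B$ is SPSD.

## §2. The CGW Splitting of a Positive Semidefinite Matrix

Let $M$ in (1.1) be SPSD, and let $b,x^0\in E^n$ be arbitrary. Put

$$P=M^+M,\qquad Q=I-P,\qquad D=QNQ,\qquad S=QN^TM^+NQ.\tag{2.1}$$

**Definition 2.1.** *Let $\Lambda>0$, let $\mathcal K=0$ or $\mathcal K\ge1$, and let $B$ be SPSD. The triple $(\Lambda,\mathcal K,B)$ is admissible for $A$ if*

$$|(Nu,v)|\le\Lambda\|u\|_M\|v\|_M\quad(u,v\in\mathcal R(M)),\qquad B\le S\le\mathcal KB.\tag{2.2}$$

Admissible triples always exist. The first condition says that $\Lambda$ is at least the spectral radius in (1.2). If $S=0$, take $B=0$ and $\mathcal K=0$. Otherwise $B$ may be a multiple of the orthogonal projector onto $\mathcal R(S)=\mathcal R(QNP)$, with $\mathcal K$ the ratio of the extreme positive eigenvalues of $S$. Any better preconditioner for $S$ may be used instead.

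Fix an admissible triple and write

$$\kappa=\sqrt{\mathcal K},\qquad\lambda=\sqrt{1+\Lambda^2},\qquad\chi=\lambda+\Lambda,\qquad\omega=\chi/\lambda,\qquad\tau=\kappa/\lambda.$$

Then $\chi^2-1=2\Lambda\chi$, $\chi^2+1=2\lambda\chi$ and $\rho_\Lambda=(\chi-1)/(\chi+1)$. Let $Y=\mathcal N(M)\cap\mathcal N(A)^\perp$.

**Lemma 2.1.** *We have*

$$\mathcal N(A)=\mathcal N(A^T)=\mathcal N(M)\cap\mathcal N(N)=\mathcal N(M)\cap\mathcal N(B)\cap\mathcal N(D).$$

*The matrix $F=\tau B-D$ maps $Y$ bijectively onto itself and vanishes on $Y^\perp$.*

*Proof.* If $Ax=0$ or $A^Tx=0$, then $(Mx,x)=0$, so $Mx=Nx=0$. The converse is clear. By (2.2), $\mathcal N(B)=\mathcal N(S)$. For $p\in\mathcal N(M)$, therefore, $Bp=0$ means $PNp=0$, while $Dp=0$ means $QNp=0$. This proves the equalities.

Both $B$ and $D$ vanish on $Y^\perp=\mathcal R(M)\oplus\mathcal N(A)$. They are symmetric and skew-symmetric respectively, so their ranges lie in $Y$. If $p\in Y$ and $Fp=0$, then $\tau(Bp,p)=0$. Since $B=0$ when $\tau=0$, we get $Bp=0$, then $Dp=0$, and so $p=0$. ∎

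Let $x^*$ be $A^+b$ plus the orthogonal projection of $x^0$ onto $\mathcal N(A)$. This is the least squares solution nearest to $x^0$. Put $\varepsilon^\nu=x^\nu-x^*$. The vector $b-Ax^*$ lies in $\mathcal N(A)$, so $M^+$ and $F^+$ annihilate it.

The quadratic (1.4) is negative at $0$ and positive at $1$, so $0<\rho<1$. In terms of $s=(1-\rho)/(1+\rho)$, equation (1.4) becomes

$$1+\kappa s^2=\chi(1+\kappa)s.\tag{2.3}$$

Hence

$$(1-s^2)(1-\kappa^2s^2)=(1+\kappa s^2)^2-(1+\kappa)^2s^2=(1+\kappa)^2s^2(\chi^2-1).$$

Thus $\kappa s<1$, and $\eta=(1+\kappa)/(1-\kappa^2s^2)$ is positive. The last two displays give

$$\frac1\eta+\kappa\chi s=1,\qquad \kappa s^2+\frac1\eta=\chi s,\qquad(1+\kappa)s^2\eta=\frac{1-s^2}{\chi^2-1},\tag{2.4}$$

$$2\Lambda(1+\kappa s^2)\eta=\frac{1-s^2}{s}=\frac{4\rho}{1-\rho^2}.\tag{2.5}$$

## §3. Polynomial Acceleration Based on the CGW Splitting

The scheme uses real vectors $u^\nu\in\mathcal R(M)$ and $p^\nu\in\mathcal N(M)$, and a complex vector $z^\nu\in\mathcal R(M)+i\mathcal R(M)$. The update of $p^\nu$ is an Uzawa step [14] in second-order Richardson form [15], with $D$ treated implicitly. The vector $z^\nu$ is a scalar combination of earlier iterates, and $M^+$ is applied only to real vectors. Let

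$$\mu=2\rho\,\frac{1-\kappa s^2}{1+\kappa s^2}.$$

**Iterative Scheme.** Compute $\delta^0=M^+(b-Ax^0)=M^+(b+Nx^0)-Px^0$, and set

$$z^{-1}=z^0=\frac{(1+i\chi)Px^0+2\delta^0}{\lambda},\qquad p^{-1}=p^0=Qx^0,$$

$$u^0=u^1=Px^0+\frac{\delta^0}{\lambda\chi},\qquad x^1=u^1+p^0.$$

For $\nu\ge1$, compute

$$(1-i)z^\nu=\mu z^{\nu-1}-(1+i)\rho^2z^{\nu-2}+2(1-\rho^2)u^\nu,\tag{3.1}$$

$$p^\nu=p^{\nu-1}+F^+\big[\tau\rho^2B(p^{\nu-1}-p^{\nu-2})+D(p^{\nu-1}-\rho^2p^{\nu-2})+(1-\rho^2)(Nu^\nu+b)\big],\tag{3.2}$$

$$u^{\nu+1}=-\Lambda\operatorname{Re}z^\nu+M^+\big[N(\operatorname{Im}z^\nu+\omega p^\nu)+\omega b\big],\tag{3.3}$$

$$x^{\nu+1}=u^{\nu+1}+p^\nu+\rho^2(x^\nu-u^{\nu-1}-p^{\nu-2}).\tag{3.4}$$

Thus $x^\nu$ costs $\nu$ applications of $M^+$. Substitution shows that (3.3) also holds for $\nu=-1,0$.

We first derive the error equations. By (2.3),

$$1+\rho^2-\mu=\frac{(1-\rho)^2+\kappa s^2(1+\rho)^2}{1+\kappa s^2}=\frac{1-\rho^2}{\chi}.$$

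Moreover $M^+(Nx^*+b)=Px^*$ and $F^+(Nx^*+b)=0$. It follows that

$$u^*=Px^*,\qquad p^*=Qx^*,\qquad z^*=(1+i\chi)u^*/\lambda$$

is a stationary point of (3.1)–(3.3). For a pair $w=(z,p)$, define the real-linear maps

$$h(z)=\Lambda\operatorname{Re}z-M^+N\operatorname{Im}z,\qquad u(w)=\omega M^+Np-h(z).\tag{3.5}$$

The errors $w^\nu=(z^\nu-z^*,\,p^\nu-p^*)$ satisfy $u(w^\nu)=u^{\nu+1}-u^*$ and $p^\nu-p^*\in Y$.

On $\mathcal R(M)+i\mathcal R(M)$ introduce the real symmetric form

$$\langle z,z'\rangle=\Lambda\operatorname{Re}\big(\overline{z'}^{\,T}(\Lambda M+iN)z\big),\qquad[z]^2=\langle z,z\rangle.$$

It is positive semidefinite by (2.2), and $\langle iz,z\rangle=0$. For real $v\in\mathcal R(M)$ we have

$$[v]=\Lambda\|v\|_M,\qquad\langle z,v\rangle=\Lambda(h(z),v)_M.\tag{3.6}$$

Write $|p|=\omega(Bp,p)^{1/2}$. The Cauchy–Schwarz inequality in (3.6), together with (2.2), gives

$$\|h(z)\|_M\le[z],\qquad|p|\le\|u(w)+h(z)\|_M\le\kappa|p|.\tag{3.7}$$

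The analysis rests on three quadratic forms:

$$\Phi_1(w)=\eta[z]^2+\frac{\kappa}{\chi s}|p|^2-\|u(w)\|_M^2,$$

$$\Phi_2(w)=\kappa s^2\eta[z]^2-\frac{\kappa s}{\chi}|p|^2+\|u(w)\|_M^2,$$

$$\|w\|_*^2=\|u(w)\|_M^2+\frac{[z]^2}{\chi^2-1}.$$

**Lemma 3.1.** *The forms $\Phi_1$ and $\Phi_2$ are positive semidefinite, and*

$$s^2\Phi_1(w)+\Phi_2(w)=(1-s^2)\|w\|_*^2.\tag{3.8}$$

*Proof.* By (3.7) and the Cauchy–Schwarz inequality,

$$\|u(w)\|_M^2\le([z]+\kappa|p|)^2\le\Big(\frac1\eta+\kappa\chi s\Big)\Big(\eta[z]^2+\frac\kappa{\chi s}|p|^2\Big),$$

$$\kappa s^2|p|^2\le\kappa s^2(\|u(w)\|_M+[z])^2\le\Big(\kappa s^2+\frac1\eta\Big)\big(\|u(w)\|_M^2+\kappa s^2\eta[z]^2\big).$$

The first two identities in (2.4) turn these into $\Phi_1\ge0$ and $\Phi_2\ge0$. The third identity gives (3.8). ∎

**Lemma 3.2.** *Let $a_\nu=w^\nu-\rho w^{\nu-1}$, $c_\nu=w^\nu+\rho w^{\nu-1}$ and $\mathcal E_\nu=\Phi_1(a_\nu)+\Phi_2(c_\nu)$. Then $\mathcal E_\nu=\rho^2\mathcal E_{\nu-1}$ for $\nu\ge1$.*

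*Proof.* Put $v=u(w^{\nu-1})=u^\nu-u^*$ and

$$d=(d_z,d_p)=w^\nu-\rho^2w^{\nu-2},\qquad w_\pm=(z_\pm,p_\pm)=w^\nu\pm2\rho w^{\nu-1}+\rho^2w^{\nu-2}.$$

By Lemma 2.1 and the identity $2\rho(1+s^2)/(1-s^2)=1+\rho^2$, the error equations for (3.1) and (3.2) are

$$\frac{z_-+\kappa s^2z_+}{1+\kappa s^2}-id_z=2(1-\rho^2)v,\tag{3.9}$$

$$\frac{\tau B(p_--s^2p_+)}{1-s^2}-Dd_p=(1-\rho^2)QNv.\tag{3.10}$$

We have $w_-=a_\nu-\rho a_{\nu-1}$, $w_+=c_\nu+\rho c_{\nu-1}$ and $d=a_\nu+\rho a_{\nu-1}=c_\nu-\rho c_{\nu-1}$. Passing to the associated bilinear forms and using $\kappa\omega^2/\chi=\omega\tau$, we obtain

$$\begin{aligned}\mathcal E_\nu-\rho^2\mathcal E_{\nu-1}&=\Phi_1(w_-,d)+\Phi_2(w_+,d)\\&=\eta\langle z_-+\kappa s^2z_+,d_z\rangle+\frac{\omega\tau}{s}\big(B(p_--s^2p_+),d_p\big)+4\rho\,(v,u(d))_M.\end{aligned}$$

By (3.9), (3.6) and (2.5), the first term is $4\rho(v,h(d_z))_M$. By (3.10), (2.5) and the skew-symmetry of $D$, the second is

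$$4\rho\omega(Nv,d_p)=-4\rho\,(v,\omega M^+Nd_p)_M.$$

The three terms cancel by (3.5). ∎

These lemmas yield the main error bound.

**Theorem 3.1.** *Let $A$ be positive semidefinite with admissible triple $(\Lambda,\mathcal K,B)$. Let $b$ and $x^0$ be arbitrary, and let $\rho$ be the positive root of (1.4). Put*

$$e_0=\sqrt2\,\|\varepsilon^0\|_M+\frac{\|\delta^0\|_M}{\sqrt{1+\Lambda^2}}.$$

*Then the scheme (3.1)–(3.4) satisfies, for every $\nu\ge1$,*

$$\max\Big\{\|\varepsilon^\nu\|_M,\ \frac{(S\varepsilon^\nu,\varepsilon^\nu)^{1/2}}{\sqrt{1+\Lambda^2}}\Big\}\le2(1+\rho)\,\rho^{\nu-1}e_0.\tag{3.11}$$

*Moreover $x^\nu\to x^*$, and $\|\varepsilon^\nu\|_2=O(\nu\rho^\nu)$ with a constant depending on the data.*

*Proof.* Set $w^\nu=w^0$ for all $\nu<0$. By Lemma 3.2 and (3.8),

$$\mathcal E_\nu\le\rho^{2\nu}\mathcal E_0\quad\text{for all integers }\nu,\qquad\mathcal E_0=(1+\rho)^2(1-s^2)\|w^0\|_*^2.$$

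Define

$$\hat w^\nu=(\hat z^\nu,\hat p^\nu)=\sum_{j\ge0}\rho^{2j}\big(w^{\nu-j}-\rho^2w^{\nu-j-2}\big).$$

Then $\hat w^0=w^0$, and (3.4) gives $\varepsilon^{\nu+1}=u(\hat w^\nu)+\hat p^\nu$. The sum can be rearranged in two ways:

$$\hat w^\nu=a_\nu+(1+\rho)\sum_{j\ge1}\rho^{2j-1}a_{\nu-j}=c_\nu-(1-\rho)\sum_{j\ge1}\rho^{2j-1}c_{\nu-j}.$$

Apply the seminorm $s\Phi_1^{1/2}$ to the first expression and $\Phi_2^{1/2}$ to the second. Since $s<1$ and $s(1+\rho)=1-\rho$, the triangle inequality in $E^2$ and (3.8) give

$$\sqrt{1-s^2}\,\|\hat w^\nu\|_*\le\mathcal E_\nu^{1/2}+(1-\rho)\sum_{j\ge1}\rho^{2j-1}\mathcal E_{\nu-j}^{1/2}\le2\rho^\nu\mathcal E_0^{1/2}.$$

Hence $\|\hat w^\nu\|_*\le2(1+\rho)\rho^\nu\|w^0\|_*$.

To estimate $\|w^0\|_*$, write

$$(u^1-u^*,\ z^0-z^*)=\Big(P\varepsilon^0,\ \frac{1+i\chi}{\lambda}P\varepsilon^0\Big)+\Big(\frac{\delta^0}{\lambda\chi},\ \frac{2\delta^0}{\lambda}\Big).$$

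On the two summands, the form $\|u\|_M^2+[z]^2/(\chi^2-1)$ takes the values $(1+\Lambda/\lambda)\|\varepsilon^0\|_M^2$ and $\|\delta^0\|_M^2/\lambda^2$. Thus $\|w^0\|_*\le e_0$.

For every $w=(z,p)$ we have

$$\|u(w)\|_M\le\|w\|_*,\qquad\omega(Sp,p)^{1/2}\le\|u(w)\|_M+[z]\le\chi\|w\|_*.\tag{3.12}$$

Taking $w=\hat w^{\nu-1}$ proves (3.11).

Finally, $\Phi_j(w^\nu)^{1/2}\le\rho\,\Phi_j(w^{\nu-1})^{1/2}+\mathcal E_\nu^{1/2}$ for $j=1,2$, so $\|w^\nu\|_*=O(\nu\rho^\nu)$. By (3.12), the same order holds for $u^\nu-u^*$ and $B(p^\nu-p^*)$. By (3.10), it holds for both $Bd_p$ and $Dd_p$. Since $d_p\in Y$, Lemma 2.1 gives $d_p=O(\nu\rho^\nu)$. Now (3.4) reads $\varepsilon^{\nu+1}=\rho^2\varepsilon^\nu+O(\nu\rho^\nu)$, which proves the last assertion. ∎

**Corollary.** *Under the assumptions of Theorem 3.1, for $0<\epsilon<1$ we have $\|\varepsilon^\nu\|_M\le\epsilon e_0$ as soon as*

$$\nu\ge1+\tfrac12\big(\Lambda+\sqrt{1+\Lambda^2}\big)\big(1+\sqrt{\mathcal K}\big)\ln(4/\epsilon).$$

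*If (1.3) holds, the choice $\mathcal K=0$, $B=0$ gives $\rho=\rho_\Lambda$ and $e_0\le(1+\sqrt2)\|\varepsilon^0\|_M$.*

*Proof.* By (2.3), $-\ln\rho\ge2s\ge2/(\chi(1+\kappa))$. Under (1.3) we have $NQ=0$. Hence $S=0$, and $\delta^0=-(I-M^+N)P\varepsilon^0$ has $M$-norm at most $\lambda\|\varepsilon^0\|_M$. ∎

## §4. Optimality of the Convergence Factor

We compare the scheme with methods that know $N$ completely and may solve for several right-hand sides at once.

**Definition 4.1.** *A method with $\nu$ solves of width $l$ is a deterministic procedure of the following kind. It is given $N,Q,b,x^0$ and an admissible triple. In each of $\nu$ rounds it chooses at most $l$ vectors, using all previous information, and receives their images under $M^+$. It has no other access to $M$. It then returns a vector $\hat x$.*

The scheme of §3 has width one. The following proof combines a Bernstein–Walsh estimate with the resisting-oracle technique of Nemirovsky [16].

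**Theorem 4.1.** *Let $\Lambda>0$, $\mathcal K\ge1$ and $\nu,l\ge1$. For every method with $\nu$ solves of width $l$, there is a consistent positive semidefinite system with an admissible triple $(\Lambda,\mathcal K,B)$ such that, for $x^0=0$,*

$$\delta^0=0,\qquad\|\hat x-x^*\|_M\ge\tfrac12\rho^{\nu+1}\|\varepsilon^0\|_M>0.\tag{4.1}$$

*The order of the system depends on $\nu$ and $l$.*

*Proof.* Write $\alpha=\rho_{\mathcal K}\in[0,1)$.

*Step 1: a family of systems.* Let $U$ be an orthogonal operator on a Euclidean space $X$, let $g\in X$, and let $0<t<1$. For $x=(x_1,x_2,x_3,x_4,p)\in X^5$, define

$$Nx=\big(p,\ \ \Lambda x_3-\alpha p,\ \ -\Lambda x_2-\alpha p,\ \ p,\ \ -x_1+\alpha x_2+\alpha x_3-x_4\big),$$

$$M^+=H_t=\operatorname{diag}(G,G,0),\qquad G=\begin{pmatrix}I&tU\\tU^T&I\end{pmatrix},\qquad b=(0,0,0,0,g).$$

Then $N$ is skew-symmetric and $M^+b=0$. Since $G$ is positive definite with identity diagonal blocks,

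$$\|x\|_M^2\ge\|x_2\|^2+\|x_3\|^2.\tag{4.2}$$

For $x,y\in\mathcal R(M)$ we have $(Nx,y)=\Lambda[(x_3,y_2)-(x_2,y_3)]$, so the first condition in (2.2) holds. On the fifth block,

$$S=2(1+\alpha^2)I-2\alpha t(U+U^T).$$

The second condition therefore holds with $B=2(1-\alpha)^2Q$. None of the data given to the method depends on $U$.

The system $Ax=b$ is equivalent to

$$Px=H_tNx,\qquad-QNx=b.\tag{4.3}$$

These equations are uniquely solvable for $0<t\le1$. Indeed, a solution of the homogeneous equations satisfies $0=(Nx,x)=(Nx,H_tNx)$, so $Px=0$. The first block then gives $(I-\alpha tU)p=0$, so $p=0$. The solution $x(t)$ is therefore continuous at $t=1$. For $t<1$ it satisfies $\|x(t)\|_M^2=(b,x(t))=(g,p(t))$.

*Step 2: choice of $U$ and $g$.* Consider the rational functions

$$\beta(\zeta)=\frac{\zeta(\zeta-\alpha)}{1-\alpha\zeta},\qquad\varphi=\frac{1+\Lambda\beta}{\zeta},\qquad\gamma=\frac{(1-\alpha\zeta)(\Lambda\beta^2+2\beta-\Lambda)}{\zeta^2}.$$

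We have $|\beta|=1$ on the unit circle, and (1.4) says that $\beta(\rho)=\rho_\Lambda$. Since $1+\Lambda\rho_\Lambda=\lambda$, it follows that $\gamma(\rho)=0$.

Let $\psi$ be a real linear combination of the functions $\zeta^j\gamma$, $|j|\le\nu$. Then $\zeta^{\nu+2}(\varphi-\psi)$ is analytic in the closed unit disc and takes the value $\lambda\rho^{\nu+1}$ at $\rho$. If $\pi$ is the Poisson probability measure of the point $\rho$, we conclude that

$$\int|\varphi-\psi|^2\,d\pi\ge\lambda^2\rho^{2\nu+2}.\tag{4.4}$$

The integrands lie in a finite-dimensional space of continuous functions invariant under $\zeta\mapsto\bar\zeta$. By Carathéodory's theorem on convex hulls, we may replace $\pi$ by a finitely supported probability measure without changing these integrals. We may also symmetrize this measure under conjugation.

Let $X$ be the real space of functions on its support that satisfy $f(\bar\zeta)=\overline{f(\zeta)}$, with the $L^2(\pi)$ inner product. Multiplication by $\zeta$ is an orthogonal operator $U_0$ on $X$. Put

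$$X_j=\operatorname{span}\{U_0^k\gamma:|k|\le j\}\quad(0\le j\le\nu),\qquad X_{\nu+1}=X.$$

For $U=U_0$, $g=\gamma$ and $t=1$, substitution shows that (4.3) has the solution

$$x_1=\zeta\varphi,\qquad x_2=\varphi,\qquad x_3=\frac{\beta-\Lambda}{\zeta},\qquad x_4=\frac{x_3}{\zeta},\qquad p=\frac{\lambda^2}{1-\alpha\zeta}.$$

On the unit circle, $\gamma\bar p=\lambda^2(2+\Lambda(\beta-\bar\beta))$, so $(\gamma,p)=2\lambda^2$. By (4.4), $\operatorname{dist}(x_2,X_\nu)\ge\lambda\rho^{\nu+1}$. Since $1/\sqrt2>1/2$, we can fix $t<1$ such that

$$\operatorname{dist}(x_2(t),X_\nu)\ge\tfrac12\rho^{\nu+1}\|x(t)\|_M>0.\tag{4.5}$$

*Step 3: the resisting oracle.* Let $L=\dim X+4l\nu+1$. We run the method on the system of Step 1 over $E^L$, with

$$U=I+V(U_0-I)V^T,\qquad g=V\gamma,$$

where the isometry $V:X\to E^L$ is constructed during the run.

First define $V$ on $X_0$; this fixes $b$. In round $j$ the method chooses vectors having at most $4l$ blocks in $E^L$ on which $M^+$ acts. Extend $V$ to $X_j$ so that $V(X_j\ominus X_{j-1})$ is orthogonal to all such blocks chosen so far. Treat the output block $\hat x_2$ in the same way, as round $\nu+1$. The value of $L$ leaves room for these choices.

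A block $v$ of round $j$ then satisfies $V^Tv\in X_{j-1}$, whichever later extensions are made. For $j\le\nu$, the vectors

$$U^{\pm1}v=v+V(U_0^{\pm1}-I)V^Tv$$

depend only on the restriction of $V$ to $X_j$. Each round can thus be answered consistently with the final system.

The solution $x^*$ of that system is obtained by applying $V$ to each block of $x(t)$, and it has the same $M$-norm. Since $V^T\hat x_2\in X_\nu$, (4.2) gives

$$\|\hat x-x^*\|_M\ge\|V^T\hat x_2-x_2(t)\|\ge\operatorname{dist}(x_2(t),X_\nu).$$

Together with (4.5), this proves (4.1). ∎

For $\mathcal K\ge1$, the best possible worst-case value of $\|\hat x-x^*\|_M/e_0$ after $\nu$ solves, over systems of all orders, therefore lies between $\rho^{\nu+1}/(2\sqrt2)$ and $4\rho^{\nu-1}$. The optimal worst-case asymptotic rate of convergence is exactly $-\ln\rho$, for every fixed width.

For $\mathcal K=1$, (1.4) gives $\rho=\sqrt{\rho_\Lambda}$. Thus dropping (1.3) halves the optimal worst-case rate even when $S$ is known exactly.

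## §5. Conjugate Gradient Acceleration for a Small Defect

The systems of §4 have a large defect $m=\dim Y=\dim\mathcal N(M)-\dim\mathcal N(A)$. When $m$ is small, (1.2) can be retained after a delay. The construction combines block elimination (compare [9]), the projected conjugate gradient method [14], and the usual treatment of outlying eigenvalues [17].

Let $m_1=\operatorname{rank}D$, which is even. Let the $m-m_1$ columns of $Z$ form a basis of $Y\cap\mathcal N(D)$. By Lemma 2.1, $C=PNZ$ has full column rank. Terms containing $C$ are omitted if $m=m_1$.

The component of $x^*$ in $\mathcal R(D)$ is $-D^+(Nu^*+b)$. Eliminating it leaves

$$(M-\tilde N)u^*-Cy=\tilde b,\qquad C^Tu^*=Z^Tb,\tag{5.1}$$

where $Zy$ is the component of $x^*$ in $\mathcal R(Z)$, and

$$\tilde N=P(N-ND^+N)P=-\tilde N^T,\qquad\tilde b=P(b-ND^+b).$$

The remaining components of $x^*$ are thus affine functions of $u^*$.

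Compute $W=M^+C$, and put

$$H=M^+-W(C^TW)^{-1}W^T,\qquad v^0=Px^0+W(C^TW)^{-1}(Z^Tb-C^Tx^0).$$

**GCG Algorithm.** For $k\ge0$, compute

$$\begin{aligned}&d^k=H\big(\tilde b-(M-\tilde N)v^k\big),\qquad v^{k+1}=\vartheta_{k+1}(v^k+d^k)+(1-\vartheta_{k+1})v^{k-1},\\&\vartheta_1=1,\qquad\vartheta_{k+1}=\Big[1+\frac{\|d^k\|_M^2}{\vartheta_k\|d^{k-1}\|_M^2}\Big]^{-1}\quad(k\ge1).\end{aligned}\tag{5.2}$$

If $d^k=0$, all later iterates are taken equal to $v^k$.

We use the following result of Eisenstat [4], in the form of [1, Theorem 4.2]. Suppose that $d^k=(I-T)(u^*-v^k)$ in this recurrence, where $T$ is skew-adjoint for $(\cdot,\cdot)_M$. Then

$$\|v^k-u^*\|_M\le\|q(T)(v^0-u^*)\|_M\tag{5.3}$$

for every real polynomial $q$ of degree at most $k$ with $q(1)=1$ and $q(-1)=(-1)^k$.

**Theorem 5.1.** *Let $A$ be positive semidefinite with defect $m$, let $\Lambda>0$ satisfy the first condition in (2.2), and let $b$ and $x^0$ be arbitrary. For $\nu\ge1$, the vector $v^{m_1+\nu}$ is obtained with at most $m+\nu$ applications of $M^+$, and*

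$$\|v^{m_1+\nu}-x^*\|_M\le\frac{2\rho_\Lambda^\nu}{1+(-1)^\nu\rho_\Lambda^{2\nu}}\|\varepsilon^0\|_M.\tag{5.4}$$

*Proof.* Forming $W$ costs $m-m_1$ applications of $M^+$, and each step costs one.

Let $\mathcal V=\mathcal R(M)\cap\mathcal N(C^T)$. The vector $v^0$ is the $M$-orthogonal projection of $Px^0$ onto $u^*+\mathcal V$, so $\|v^0-u^*\|_M\le\|\varepsilon^0\|_M$. For every $f$ we have $Hf\in\mathcal V$ and $(Hf,v)_M=(f,v)$ for all $v\in\mathcal V$. Hence $T=H\tilde N$ is skew-adjoint on $\mathcal V$, and (5.1) gives $d^k=(I-T)(u^*-v^k)$.

As a Hermitian form on the complexification of $\mathcal V$,

$$i\tilde N=iN+N^T(iD^+)N.$$

The first term is bounded by $\Lambda M$, and $iD^+$ has $m_1/2$ positive eigenvalues. By the Courant–Fischer theorem, $T$ has at most $m_1/2$ pairs of eigenvalues $\pm i\theta_j$ with $\theta_j>\Lambda$.

With $C_\nu$ the Chebyshev polynomial of degree $\nu$, put

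$$q(\xi)=\frac{C_\nu(i\xi/\Lambda)}{C_\nu(i/\Lambda)}\prod_j\frac{\theta_j^2+\xi^2}{\theta_j^2+1}.$$

This polynomial is real and has degree at most $m_1+\nu$. It satisfies $q(1)=1$ and $q(-1)=(-1)^{m_1+\nu}$, and it vanishes at every $\pm i\theta_j$. On $[-i\Lambda,i\Lambda]$ its modulus is at most $1/|C_\nu(i/\Lambda)|$, which is the factor in (5.4). Now apply (5.3). ∎

For $m=0$, (5.2) is the CGW method applied to the component in $\mathcal R(M)$, and (5.4) is Cao's bound (1.2).
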